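# Proximal Causal Learning with Kernels: Split-Sample Estimation and the Two-Sample Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the bridge function in proximal causal learning from $m_1$ observations containing the outcome proxy and $m_2$ observations containing the outcome. Existing optimality results for kernel methods concern $m_2$ alone and take $m_1$ to be large. We determine the minimax rate as a function of both sample sizes, up to constants, for the excess risk and for the RKHS norm. The rate contains a term in the product of the sample sizes. It is attained by (a) two-stage regression when the first stage is the smoother one, and (b) a split-sample estimator otherwise. This gives the exact number of first-stage samples needed to match an oracle that knows the first stage. We also give upper and lower bounds for the causal effect, which match over an explicit range.

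## 1 Introduction

Proxies of an unobserved confounder identify causal effects through a *bridge function*, the solution of an integral equation whose operator is unknown. The Kernel Proxy Variable (KPV) method of Mastouri et al. (2021) learns the operator from $m_1$ samples and then solves the equation with $m_2$ samples. Let $c_1,c_2$ be the source exponents of the two stages, let $b_1,b_2$ be their eigenvalue decay exponents, and put $s_j=b_jc_j$. Their Theorem 2 gives the *oracle rate* $m_2^{-s_2/(s_2+1)}$ for the excess risk when

$$m_1\ge m_2^{\alpha},\qquad \alpha=\frac{c_1+1}{c_1-1}\cdot\frac{b_2(c_2+1)}{s_2+1}>3 .$$

When $m_1=m_2=n$, their bound is never faster than $n^{-2/9}$.

Related guarantees in RKHS norm are due to Singh (2020) and Bozkurt et al. (2025, Theorem E.13), and Shen et al. (2025) give bounds in $L^2$. For kernel instrumental variable (IV) regression, Meunier et al. (2024) prove optimality in $m_2$ when $m_1$ is sufficiently large. They ask whether fixed features can be optimal with $m_1\asymp m_2$, as learned features are under a maximal smoothness condition (Kim et al., 2025). Baquet and Van Bever (2026) extend this analysis to general link conditions. They require the Stage 1 $L^2$ error to be at most of the order of the Stage 2 regularization parameter, and they leave open lower bounds that depend on both sample sizes.

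We show that, in a model containing that of Mastouri et al., the minimax excess risk has order

$$r=m_2^{-\frac{s_2}{s_2+1}}+m_1^{-\frac{s}{s+1}}+(m_1n)^{-\frac{c_2}{c_2+1+1/s_1}},\qquad n=m_1\wedge m_2,\quad s=s_1\vee s_2. \tag{1}$$

To our knowledge, both the upper and the lower bound are new. The rate can be faster than the Stage 1 regression rate $m_1^{-s_1/(s_1+1)}$, so it cannot be obtained by adding the Stage 1 error to an oracle bound.

Our estimator adapts split-sample IV (Angrist and Krueger, 1995). Chen et al. (2020) use that idea with learned instruments in linear models. Related splitting devices appear for nonparametric IV with many discrete instruments (Bibaut et al., 2024; van der Laan et al., 2025) and for unpaired linear IV (Schur et al., 2026). Ghassami et al. (2025) instead reduce the effect of operator error by an influence function correction. Our lower bound uses mixtures over random signs, as in Robins et al. (2009). Its product term is a nonparametric counterpart of the many-weak-instruments threshold of Mikusheva and Sun (2022).

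## 2 Background

### 2.1 Causal Inference with Proxy Variables

Let $A$ be the treatment, $Y$ the outcome, $X$ the covariates, and $Z,W$ the treatment and outcome proxies. Write $O=(A,X)$ and $V=(A,X,Z)$. A bridge function $h$ satisfies

$$\mathbb E[Y\mid V]=\mathbb E[h(O,W)\mid V]. \tag{2}$$

Under the independence and completeness conditions of Miao et al. (2018), $\beta(a)=\mathbb E\,h(a,X,W)$ equals $\mathbb E[Y\mid do(A=a)]$. We need those conditions only for this interpretation. The risk and excess risk are

$$\tilde R(f)=\mathbb E\big(Y-\mathbb E[f(O,W)\mid V]\big)^2,\qquad \mathcal E(f)=\tilde R(f)-\tilde R(h).$$

From an i.i.d. sequence we observe $(V_i,W_i)$ for $i\in I_1$ and $(V_i,Y_i)$ for $i\in I_2$, where $|I_j|=m_j$. The index sets are deterministic and may overlap, so both unpaired and fully paired data are covered.

### 2.2 Reproducing Kernel Hilbert Spaces

All kernels are bounded by one and have separable RKHSs and measurable feature maps. Let $\mathcal H=\mathcal H_{\mathcal{AX}}\otimes\mathcal H_{\mathcal W}$, with features $\Phi=\phi(O)\otimes\phi(W)$. Stage 1 uses a kernel $k_V$ with feature map $\psi$. Mastouri et al. take $k_V=k_Ak_Xk_Z$. We write $uv^*$ for the operator $f\mapsto\langle v,f\rangle u$, and define

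$$\mu(v)=\mathbb E[\phi(W)\mid V=v],\qquad F(v)=\phi(o)\otimes\mu(v),$$

$$T_1=\mathbb E\,\psi(V)\psi(V)^*,\qquad T_2=\mathbb E\,F(V)F(V)^*.$$

Then $\mathcal E(f)=\|T_2^{1/2}(f-h)\|^2$ for $f,h\in\mathcal H$. Let $\ell_j(T)$ be the $j$th largest eigenvalue of $T$.

### 2.3 Estimation Assumptions

Fix $B\ge1$, $b_1\ge1$, $c_1\ge1$, $b_2>1$ and $c_2\in(1,2]$.

**Assumption 1.** $|Y|\le B$ almost surely.

**Assumption 2 (Stage 1).** $\ell_j(T_1)\le Bj^{-b_1}$ for all $j$. Moreover $\mu(V)=C_W\psi(V)$ almost surely, where $C_W=G_1T_1^{(c_1-1)/2}$ and $\|G_1\|_{\rm HS}\le B$.

**Assumption 3 (Stage 2).** $\ell_j(T_2)\le Bj^{-b_2}$ for all $j$. Moreover (2) has a solution $h=T_2^{(c_2-1)/2}G_2$ with $\|G_2\|\le B$.

This $h$ is the solution of minimum norm. Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. The eigenvalue bound with $b_1=1$ is automatic. Thus the hypotheses of Theorem 2 of Mastouri et al., together with their standing assumption $h\in\mathcal H$, imply ours with $b_1=1$ after rescaling the kernels.

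Limits are taken along any sequence with $n\to\infty$. All $O_p$ and $o_p$ statements are uniform over $\mathcal P$.

## 3 Optimal Kernel Proximal Causal Learning

Let $I_0$ contain half of $I_1\cap I_2$ and half of $I_1\setminus I_2$, rounding down. Put $m=|I_0|$ and $I_j'=I_j\setminus I_0$. Then $m\asymp m_1$ and $|I_j'|\ge m_j/2$. Write $\hat{\mathbb E}_j$ for the average over $I_j'$.

**Stage 1.** Let $\hat T_1=m^{-1}\sum_{i\in I_0}\psi(V_i)\psi(V_i)^*$. With $d=\lceil c_1/2\rceil$ and $g(x)=\sum_{j=1}^d\lambda_1^{j-1}(x+\lambda_1)^{-j}$, set

$$w_i(v)=\langle g(\hat T_1)\psi(V_i),\psi(v)\rangle,\quad \hat\mu(v)=\frac1m\sum_{i\in I_0}w_i(v)\phi(W_i),\quad \hat F(v)=\phi(o)\otimes\hat\mu(v).$$

This is kernel ridge regression when $c_1\le2$, and iterated ridge regression otherwise.

**Stage 2.** Given an estimate $\hat M$ of $T_2$, set

$$\hat h=(\hat M+\lambda_2)^{-1}\hat y,\qquad \hat y=\hat{\mathbb E}_2[\hat F(V)Y], \tag{3}$$

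with $\hat h=0$ if the inverse does not exist. The two methods below differ in $\hat M$ and in their tuning.

### 3.1 Kernel Proxy Variable (KPV)

KPV takes $\hat M=\hat{\mathbb E}_2[\hat F(V)\hat F(V)^*]$.

**Theorem 1.** Let $r_K=m_2^{-s_2/(s_2+1)}+m_1^{-s_1/(s_1+1)}$. Choose $\lambda_1=m_1^{-b_1/(s_1+1)}$ and $\lambda_2=r_K^{1/c_2}$. Then KPV satisfies

$$\mathcal E(\hat h)+\lambda_2\|\hat h-h\|^2=O_p(r_K).$$

For disjoint samples the proof also allows $I_0=I_1$, which for $c_1\le2$ is the original estimator. Bounds that add the errors of the two stages are known for neural features (Xu et al., 2021). All upper bounds are proved in Appendix A.

### 3.2 Split-Sample Kernel Proxy Variable (SKPV)

The operator used by KPV is quadratic in the Stage 1 noise. SKPV uses $\hat F$ only as an instrument:

$$\hat M=\hat{\mathbb E}_1[\hat F(V)\Phi^*]. \tag{4}$$

This operator is not self-adjoint, but it is linear in the Stage 1 noise, which therefore averages out. We can then undersmooth Stage 1.

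**Theorem 2.** Let $r_S=n^{-s_2/(s_2+1)}+(m_1n)^{-c_2/(c_2+1+1/s_1)}$. Choose $\lambda_2=r_S^{1/c_2}$ and

$$\lambda_1^{c_1}=\frac{\lambda_2}{32B^2(1+c_1)^2}. \tag{5}$$

Then SKPV satisfies $\mathcal E(\hat h)+\lambda_2\|\hat h-h\|^2=O_p(r_S)$.

**Closed-form solution.** For $i,j\in I_1'$, let $\mathbf K_{ij}=\langle\Phi_i,\hat F(V_j)\rangle$ and $\mathbf y_i=\langle\Phi_i,\hat y\rangle$. Both are finite sums of products of kernel values and the weights $w_i$. The Woodbury identity gives

$$\hat h=\lambda_2^{-1}\Big(\hat y-\sum_{j\in I_1'}\alpha_j\hat F(V_j)\Big),\qquad \boldsymbol\alpha=(\mathbf K+|I_1'|\lambda_2)^{-1}\mathbf y .$$

### 3.3 Optimality of the Two Approaches

If $s_1\ge s_2$ then $r_K\le r$, and if $s_1<s_2$ then $r_S\le r$. One of the two methods therefore always attains (1). No estimator does better.

**Theorem 3.** Fix $b_1,c_1,b_2,c_2$. There are Polish spaces and continuous kernels, with $k_W$ characteristic, and constants $B_0,n_0,\eta>0$ such that the following holds. For $B\ge B_0$, all index sets with $n\ge n_0$, and every $\mathcal H$-valued estimator,

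$$\sup_{P\in\mathcal P}P\big(\mathcal E(\hat h)\ge\eta r\big)\ge\tfrac14,\qquad \sup_{P\in\mathcal P}P\big(\|\hat h-h\|^2\ge\eta r^{1-1/c_2}\big)\ge\tfrac14 .$$

The suprema can be restricted to laws with $\ell_j(T_2)\ge j^{-b_2}/B_0$ for all $j$. If $b_1<b_2$, then $k_V=k_Ak_Xk_Z$.

The last two statements ensure that the bound applies under the two-sided eigenvalue condition and the product kernel of Mastouri et al. The proof is in Appendix B.

**Corollary 1.** The rate $r$ has the order of the oracle rate if and only if $m_1\gtrsim m_2^{\alpha_*}$, where

$$\alpha_*=\begin{cases}\dfrac{s_2(s_1+1)}{s_1(s_2+1)},& s_1\ge s_2,\\[3mm] \max\Big\{1,\ \dfrac{1+1/s_1-1/b_2}{c_2+1/b_2}\Big\},& s_1<s_2.\end{cases}$$

Always $\alpha_*<2$. Equal sample sizes suffice if and only if $1/s_1\le c_2-1+2/b_2$.

*Proof.* The third term of (1) is at most $n^{-2c_2/(c_2+1+1/s_1)}\le n^{-s_1/(s_1+1)}$. If $s_1\ge s_2$, it is therefore dominated by the other two, and comparing those gives $\alpha_*$. If $s_1<s_2$, the second term forces $m_1\gtrsim m_2$. Then $n\asymp m_2$, and comparing the third term with the first gives the remaining constraint. ∎

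We estimate the causal effect by $\hat\beta(a)=m_1^{-1}\sum_{i\in I_1}\hat h(a,X_i,W_i)$.

**Proposition 1.** Let $\bar\lambda=n^{-1/c_2}+(m_1n)^{-1/(c_2+1+1/s_1)}$.

1. Suppose $\bar\lambda\le\lambda_2\to0$ and $m_1\lambda_2^{1+1/b_2}\to\infty$. Then SKPV with (5) satisfies $|\hat\beta(a)-\beta(a)|^2=O_p(\lambda_2^{c_2-1})$ for each $a$.
2. In the setting of Theorem 3, there is a treatment $a$ at which every estimator satisfies $\sup_{P\in\mathcal P}P\big(|\hat\beta(a)-\beta(a)|^2\ge\eta\bar\lambda^{c_2-1}\big)\ge\frac14$.

The two parts match whenever $m_1\bar\lambda^{1+1/b_2}\to\infty$. This holds for all sample sizes if $c_2>1+1/b_2$. It also holds for all exponents if $m_1\ge m_2^2$, and the minimax error is then $m_2^{-(c_2-1)/(2c_2)}$.

**Remark 1.** Passing through the RKHS norm gives the slower rate $m_2^{-(c_2-1)/(2c_2+2/b_2)}$. Proposition 1 of Mastouri et al. states twice this exponent, because its proof uses a bound on the squared norm as a bound on the norm. By part 2, the rate stated there cannot hold uniformly over the model.

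**Remark 2.** Suppose a link condition $\mathbb E\,\Phi\Phi^*\preceq CT_2^{\vartheta}$ holds with $\vartheta\in[0,1]$. Since $T_2^\vartheta\preceq\lambda_2^{\vartheta-1}(T_2+\lambda_2)$, Theorems 1 and 2 also give $\|\hat h-h\|_{L^2}^2=O_p(r^{(c_2-1+\vartheta)/c_2})$. Taking $O$ constant gives the corresponding upper bounds for kernel IV.

## 4 Comparison of Rates

When $m_1=m_2=n$, the minimax excess risk has order $n^{-e}$, where

$$e=\min\Big\{\frac{s_2}{s_2+1},\ \frac{2c_2}{c_2+1+1/s_1}\Big\}>\frac12 .$$

The following table takes $(b_1,c_1,b_2,c_2)=(1,2,4,\frac32)$.

| Guarantee | Rate when $m_1=m_2=n$ | $m_1$ for the oracle rate |
|---|---|---|
| Mastouri et al., Theorem 2 | $n^{-1/5}$ | $m_2^{30/7}$ |
| KPV, Theorem 1 | $n^{-2/3}$ | $m_2^{9/7}$ |
| SKPV, Theorem 2 (optimal) | $n^{-6/7}$ | $m_2$ |

At the Stage 1 regression rate, the condition $\|\hat\mu-\mu\|_{L^2}\lesssim\lambda_2$ of Baquet and Van Bever (2026, eq. (8)) would require $m_1\gtrsim m_2^{12/7}$ here. For the exponents $(1,\frac32,8,\frac54)$, on the other hand, every estimator needs $m_1\gtrsim m_2^{37/33}$. In this model the exponents decide whether linear allocation suffices, and fixed features achieve it whenever any method does.

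## 5 Conclusion

We have determined the two-sample minimax rate for the bridge function under source conditions. Our tuning uses the class parameters, and we do not address adaptation. Theorem 3 is proved for particular kernels and without a link condition, so smaller models may admit faster rates. For the causal effect, the exact rate remains open when $m_1\bar\lambda^{1+1/b_2}$ stays bounded.

## Appendix A. Upper Bounds

### A.1 Notation

In both appendices, $c=c_2$, $p=1/b_2$ and $q=1/s_1$. In this one, $\lambda=\lambda_2$. Integrals and $L^2$ norms are over the law of $V$, with fitted functions held fixed. Since $\|T_j\|\le1$, we have $\sup|h|\le\|h\|\le B$.

The effective dimensions satisfy

$$\mathcal N_j(x)=\operatorname{tr}T_j(T_j+x)^{-1}\lesssim x^{-1/b_j}.$$

This follows by summing the eigenvalue bound if $b_j>1$, and from $\operatorname{tr}T_1\le1$ if $b_1=1$. Conditional second moment bounds are turned into $O_p$ bounds by Markov's inequality.

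We use two known facts.

**(F1)** (Rudi et al., 2013, Lemma 3.6.) If $\frac9m\log\frac m\delta\le x\le\|T_1\|$, then $T_1+x\preceq2(\hat T_1+x)$ with probability at least $1-\delta$. For $x>\|T_1\|$ the inequality holds trivially.

**(F2)** Let $S,T$ be positive operators. For $0<\gamma\le1$, the map $S\mapsto S^\gamma$ is operator monotone and $\|S^\gamma-T^\gamma\|\le\|S-T\|^\gamma$. For $\gamma\ge1$ and $\|S\|,\|T\|\le1$, we have $\|S^\gamma-T^\gamma\|_{\rm HS}\le\gamma\|S-T\|_{\rm HS}$.

### A.2 Guarantees for Stage 1

Put $\Lambda=T_1+\lambda_1$, $\hat\Lambda=\hat T_1+\lambda_1$ and $\varepsilon_i=\phi(W_i)-\mu(V_i)$. Since $1-xg(x)=\lambda_1^d(x+\lambda_1)^{-d}$, we have $\hat\mu-\mu=\delta_1+\delta_2$, where

$$\delta_1(v)=-\lambda_1^dC_W\hat\Lambda^{-d}\psi(v),\qquad \delta_2(v)=\frac1m\sum_{i\in I_0}w_i(v)\varepsilon_i .$$

Given the design $(V_i)_{i\in I_0}$, the $\varepsilon_i$ are independent and centered, with second moments at most one.

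**Lemma 1.** Suppose $\lambda_1\le1$ and $m\lambda_1^{c_1}/\log m\to\infty$. There is an event $\Omega$, determined by the design and with probability tending to one uniformly over $\mathcal P$, such that:

(a) On $\Omega$, $\|\delta_1\|_{L^2}^2\le2B^2(1+c_1)^2\lambda_1^{c_1}$ and $\sup_v\|\delta_1(v)\|\le B$.

(b) $\|\delta_2\|_{L^2}^2+\lambda_1\sup_v\|\delta_2(v)\|^2=O_p(\lambda_1^{-1/b_1}/m)$.

(c) On $\Omega$, every square-integrable $u$ with values in a separable Hilbert space satisfies

$$\frac1m\sum_{i\in I_0}\Big\|\int w_iu\Big\|^2\le2d\|u\|_{L^2}^2.$$

*Proof.* Let $\gamma=(c_1-1)/2$. On $\Omega$ we require $\Lambda\preceq2\hat\Lambda$. If $c_1>2$, we also require $\|\hat T_1-T_1\|_{\rm HS}\le\lambda_1^{\gamma\vee1}$. The first condition has probability tending to one by (F1). By Chebyshev's inequality, the second fails with probability at most $1/(m\lambda_1^{2(\gamma\vee1)})\le1/(m\lambda_1^{c_1})$. On $\Omega$,

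$$0\preceq g(\hat T_1)\preceq d\hat\Lambda^{-1}\preceq2d\Lambda^{-1}. \tag{6}$$

(a) By (F2), $\|T_1^\gamma\hat\Lambda^{-\gamma}\|\le2^\gamma$ if $\gamma\le\frac12$. Otherwise it is at most $1+\lambda_1^{-\gamma}\|T_1^\gamma-\hat T_1^\gamma\|\le1+(\gamma\vee1)$. Both bounds are at most $1+c_1$. Since $d\ge c_1/2$,

$$\|\delta_1\|_{L^2}=\lambda_1^d\|G_1T_1^\gamma\hat\Lambda^{-d}T_1^{1/2}\|_{\rm HS}\le\sqrt2B(1+c_1)\lambda_1^d\|\hat\Lambda^{c_1/2-d}\|\le\sqrt2B(1+c_1)\lambda_1^{c_1/2}.$$

The supremum bound follows from $\|C_W\|\le B$.

(b) Write $\delta_2=D\psi$ with $D=m^{-1}\sum_i\varepsilon_i(g(\hat T_1)\psi(V_i))^*$. The left side of (b) is at most $\|D\Lambda^{1/2}\|_{\rm HS}^2$. On $\Omega$, by (6), the expectation of this quantity given the design is at most

$$\frac1{m^2}\sum_i\|\Lambda^{1/2}g(\hat T_1)\psi(V_i)\|^2\le\frac{4d^2}{m^2}\sum_i\|\Lambda^{-1/2}\psi(V_i)\|^2 .$$

The last expression has mean $4d^2\mathcal N_1(\lambda_1)/m$.

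(c) By summing over coordinates, we may assume that $u$ is scalar. Put $y=\int\psi u$. Then $|\langle y,f\rangle|\le\|u\|_{L^2}\|T_1^{1/2}f\|$ for all $f$, so $\|\Lambda^{-1/2}y\|\le\|u\|_{L^2}$. Using $xg(x)\le1$ and (6), the left side of (c) is

$$\langle y,g(\hat T_1)\hat T_1g(\hat T_1)y\rangle\le\langle y,g(\hat T_1)y\rangle\le2d\|u\|_{L^2}^2.\qquad∎$$

### A.3 Guarantees for Stage 2

Define

$$Q=(T_2+\lambda)^{-1/2},\qquad \Delta=Q(\hat M-T_2)Q,\qquad \zeta=Q(\hat y-\hat Mh).$$

**Lemma 2.** We have $\|\lambda Qh\|\le B\lambda^{c/2}$. If $\|\Delta\|\le\frac12$, then the inverse in (3) exists and

$$\hat h-h=Q(I+\Delta)^{-1}(\zeta-\lambda Qh),\qquad \mathcal E(\hat h)+\lambda\|\hat h-h\|^2\le8\|\zeta\|^2+8B^2\lambda^c .$$

*Proof.* The first claim follows from $\lambda x^{(c-1)/2}(x+\lambda)^{-1/2}\le\lambda^{c/2}$, valid for $1\le c\le2$. The identity follows from $\hat M+\lambda=Q^{-1}(I+\Delta)Q^{-1}$. Finally, $\|(I+\Delta)^{-1}\|\le2$, and the left side of the last inequality equals $\|Q^{-1}(\hat h-h)\|^2$. ∎

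Let $\rho=\lambda^{-1/2}\|\hat\mu-\mu\|_{L^2}$. The definitions give

$$\int\|QF\|^2=\mathcal N_2(\lambda),\qquad \int\langle f,QF\rangle^2\le\|f\|^2,\qquad \int\|Q(\hat F-F)\|^2\le\rho^2.$$

Hence, for $f\in\mathcal H$ and $\mathcal H$-valued $u$,

$$\hat N:=\int\|Q\hat F\|^2\lesssim\lambda^{-p}+\rho^2,\quad \int\langle f,Q\hat F\rangle^2\le(1+\rho)^2\|f\|^2,\quad \Big\|\int u(QF)^*\Big\|\le\|u\|_{L^2}. \tag{7}$$

Let $\mathbb E_0$ denote expectation given the observations in $I_0$. These are independent of the observations in $I_1'\cup I_2'$. Put $\bar\Delta=\mathbb E_0\Delta$ and $\Delta'=\Delta-\bar\Delta$.

### A.4 Proof of Theorem 1

Lemma 1 applies because $m\lambda_1^{c_1}\asymp m_1^{1/(s_1+1)}$. Since $\lambda_1^{-1/b_1}/m\asymp\lambda_1^{c_1}\le\lambda^c$ and $c_1\ge1$, it gives

$$\|\hat\mu-\mu\|_{L^2}^2=O_p(\lambda^c),\qquad K:=\operatorname{ess\,sup}\|\hat F(V)\|=O_p(1).$$

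Thus $\rho=o_p(1)$. Also $\lambda^{-p}/m_2\le\lambda^c$, so $\hat N/m_2=O_p(\lambda^c)$.

By (7), $\|\bar\Delta\|\le2\rho+\rho^2$. Moreover $\mathbb E_0\|\Delta'\|_{\rm HS}^2\le2K^2\hat N/(m_2\lambda)=O_p(\lambda^{c-1})$. Hence $\|\Delta\|=o_p(1)$.

Next, $\zeta=\hat{\mathbb E}_2[Q\hat F\,(Y-\langle h,\hat F\rangle)]$. By (2), its conditional mean is $\int Q\hat F\langle h,F-\hat F\rangle$, which by (7) has norm at most $(1+\rho)B\|\hat\mu-\mu\|_{L^2}$. Its conditional variance is at most $2B^2(1+K)^2\hat N/m_2$. So $\|\zeta\|^2=O_p(\lambda^c)$, and Lemma 2 finishes the proof. ∎

### A.5 Proof of Theorem 2

Put $\mathcal V=\lambda^{-p}+\lambda^{-1-q}/m_1$.

**Lemma 3.** Consider SKPV with (5). Suppose $\lambda\to0$ and $\mathcal V/(m_1\lambda)\to0$. Then

$$\rho^2=O_p\Big(1+\frac{\lambda^{-1-q}}{m_1}\Big),\quad \|\bar\Delta\|\le\tfrac14+o_p(1),\quad \|\Delta'\|=o_p(1),\quad \|\zeta\|^2=O_p\Big(\frac{\mathcal V}n\Big).$$

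For every $y\in\mathcal H$ determined by the observations in $I_0$,

$$\mathbb E_0\langle y,\zeta\rangle^2\lesssim\frac{(1+\rho)^2\|y\|^2}{n},\qquad \mathbb E_0\|\Delta'^*y\|^2\lesssim\frac{(1+\rho)^2\|y\|^2}{m_1\lambda}. \tag{8}$$

*Proof.* The hypothesis implies that eventually $m_1\lambda\ge m_1^{p/(1+p)}$, so Lemma 1 applies. Parts (a) and (b), with $\lambda_1^{-1/b_1}\asymp\lambda^{-q}$, give the bound on $\rho$. Hence $\hat N=O_p(\mathcal V)$.

Since $\mathbb E[\Phi\mid V]=F(V)$, we have $\bar\Delta=\bar\Delta_1+\bar\Delta_2$, where

$$\bar\Delta_j=\int Q\big(\phi(o)\otimes\delta_j(v)\big)(QF(v))^*.$$

On $\Omega$, Lemma 1(a), (5) and (7) give $\|\bar\Delta_1\|\le\frac14$.

For the noise term, write $\bar\Delta_2=Q\,m^{-1}\sum_{i\in I_0}H_i$ with $H_i=\int w_i(v)(\phi(o)\otimes\varepsilon_i)(QF(v))^*$. Let $u(v)=\phi(o)\otimes QF(v)$, so that $\|u\|_{L^2}^2\le\mathcal N_2(\lambda)$. Reordering tensor factors identifies $H_i$ isometrically with $\varepsilon_i\otimes\int w_iu$. Given the design, the $H_i$ are independent and centered. Lemma 1(c) therefore gives, on $\Omega$,

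$$\mathbb E\big[\|\bar\Delta_2\|_{\rm HS}^2\,\big|\,(V_i)_{i\in I_0}\big]\le\frac1{\lambda m^2}\sum_i\Big\|\int w_iu\Big\|^2\le\frac{2d\,\mathcal N_2(\lambda)}{m\lambda}\to0 .$$

This bound does not involve $\mathcal N_1$, and it does not require $\rho$ to be small.

The operator $\Delta'$ is a centered average of the terms $Q\hat F(V_i)(Q\Phi_i)^*$, and $\|Q\Phi_i\|^2\le1/\lambda$. Thus $\mathbb E_0\|\Delta'\|_{\rm HS}^2\le2\hat N/(m_1\lambda)=o_p(1)$. With (7), the same representation gives the second bound in (8).

Finally,

$$\zeta=\hat{\mathbb E}_2[Q\hat F(V)Y]-\hat{\mathbb E}_1[Q\hat F(V)h(O,W)].$$

By (2), the two averages have the same conditional mean. Center each and use $|Y|,|h|\le B$. Whether or not $I_1'$ and $I_2'$ overlap, this gives $\mathbb E_0\|\zeta\|^2\le8B^2\hat N/n$. Applied to $\langle y,\zeta\rangle$, the same argument and (7) give the first bound in (8). ∎

For the tuning of Theorem 2, $\lambda^{c+p}\ge1/n$ and $\lambda^{c+1+q}\ge1/(m_1n)$. Hence $\mathcal V/n\le2\lambda^c$ and $\mathcal V/(m_1\lambda)\le2\lambda^{c-1}\to0$. Lemmas 2 and 3 prove the theorem. ∎

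### A.6 Proof of Proposition 1, Part 1

Since $\lambda\ge\bar\lambda$, we have $1/n\le\lambda^c$ and $\lambda^{-1-q}/(m_1n)\le\lambda^c$. Thus $\mathcal V/(m_1\lambda)\le\lambda^{-1-p}/m_1+\lambda^{c-1}\to0$. Lemma 3 applies and gives $(1+\rho)^2=O_p(n\lambda^c)$.

Let $\xi=\mathbb E[\phi(a,X)\otimes\phi(W)]$, so that $\beta(a)=\langle\xi,h\rangle$ and $\|\xi\|\le1$. Set $y=(I+\bar\Delta^*)^{-1}Q\xi$ if $\|\bar\Delta\|\le\frac12$, and $y=0$ otherwise. Then $\|y\|^2\le4/\lambda$. With probability tending to one, Lemma 2 and the resolvent identity give

$$\langle\xi,\hat h-h\rangle=\langle y,\zeta\rangle-\langle\Delta'^*y,(I+\Delta)^{-1}\zeta\rangle-\langle Q\xi,(I+\Delta)^{-1}\lambda Qh\rangle .$$

By (8), the square of the first term is $O_p(\lambda^{c-1})$, and that of the second is

$$O_p\Big(\frac{n\lambda^{c-1}}{m_1\lambda}\cdot\frac{\mathcal V}{n}\Big)=o_p(\lambda^{c-1}).$$

The square of the third is at most $4B^2\lambda^{c-1}$.

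It remains to replace $\xi$ by its empirical version $\hat\xi$. Lemmas 2 and 3 give $\|\hat h\|^2=O_p(1+\mathcal V/(n\lambda))$, and $\|\hat\xi-\xi\|^2=O_p(1/m_1)$. So $\langle\hat\xi-\xi,\hat h\rangle^2=O_p(1/n)$, which is negligible. ∎

## Appendix B. Lower Bounds

Implicit constants in this appendix depend only on the four exponents.

### B.1 Kernels and Designs

For $b>1$, let $\kappa_b$ be the Sobolev kernel on $\mathbb T=\mathbb R/\mathbb Z$ whose Fourier coefficients are proportional to $(1+|l|)^{-b}$ and sum to one. Let $\kappa_1(z,z')=(1+\mathbf 1[z=z'])/2$ on the discrete space $\mathbb Q/\mathbb Z$.

Under the uniform law on $\Gamma_J=\{0,1/J,\dots,(J-1)/J\}$, the integral operator of $\kappa_b$ is diagonal in the characters. Index these by residues $l$ modulo $J$, with $|l|\le J/2$. For $b>1$, summing Fourier coefficients over a residue class shows that the eigenvalue is $\asymp(1+|l|)^{-b}$. For $b=1$ it is $\frac12\mathbf 1[l=0]+\frac1{2J}$. In both cases the eigenvalues $\hat\kappa_b(l)$ sum to one, and

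$$\hat\kappa_b(0)\gtrsim1,\qquad J^{-b}\lesssim\hat\kappa_b(l)\lesssim(1+|l|)^{-b}. \tag{9}$$

Take $A\in\{0,1\}$, $X\in\mathbb T$, $Z=(S_1,S_2,Z')$ with $S_1,S_2\in\{\pm1\}$, and $W=(W',W'')\in\{1,2\}\times\{\pm1\}$. The variable $X$ carries the kernel $\kappa_{b_2}$, and $Z'$ carries $\kappa_{b_1}$. Each finite factor carries the indicator of equality. Let $k_V=k_Ak_Xk_Z$ if $b_1<b_2$, and $k_V=k_Ak_Z$ otherwise.

Let $A$ be uniform, and let $S=(S_1,S_2)$ be uniform and independent of $(A,X,Z')$. In arm $A=0$ we use one of two designs:

- *Tied:* $X=Z'$ is uniform on $\Gamma_J$.
- *Free:* $X$ and $Z'$ are independent and uniform on $\mathbb T$ and $\Gamma_J$, respectively.

Arm $A=1$ always has the free design with $J=1$.

**Lemma 4.** Let $L_1$ be the integral operator of $k_V$ on $L^2(P_V)$. Then $\ell_j(L_1)\lesssim j^{-b_1}$. Functions of $(A,S)$ are spanned by eigenfunctions with eigenvalues $\gtrsim1$. Functions of $(A,S,Z')$ are spanned by eigenfunctions with eigenvalues $\gtrsim J^{-b_1}$.

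*Proof.* The operator is a direct sum over the eight equally likely values of $(A,S)$, so we treat one block. If $k_V$ omits $k_X$, use (9). Now let $b_1<b_2$.

In the free design the eigenvalues are products. The number exceeding $x$ is

$$\lesssim\sum_{k\in\mathbb Z}\big(x(1+|k|)^{b_2}\big)^{-1/b_1}\lesssim x^{-1/b_1}.$$

Functions of $Z'$ have $X$-frequency $k=0$, so (9) gives the lower bounds.

In the tied design the eigenvalues are the cyclic convolution $\hat\kappa_{b_2}*\hat\kappa_{b_1}$. At $l$ this is at least $\hat\kappa_{b_2}(0)\hat\kappa_{b_1}(l)$. In each of its terms, one of the two frequencies has modulus at least $|l|/2$. Both sequences sum to one, so (9) bounds the convolution by a constant times $(1+|l|)^{-b_1}$. ∎

### B.2 A Family of Models

Put $\nu=J^{-b_2}$ in the tied design and $\nu=1$ in the free design. For $0<\lambda\le\nu$ and $0<\epsilon\le\frac12$, set

$$\tau=\tfrac12\sqrt{\lambda/\nu},\qquad t=\epsilon\sqrt{\nu\lambda^{c-1}},\qquad\text{so that}\quad \tau^2t^2=\epsilon^2\lambda^c/4 .$$

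A model is specified by $\omega\in\{0,1\}$, signs $\sigma:\Gamma_J\to\{\pm1\}$, and a function $\theta$ of $X$. In the tied design, $\sigma\equiv1$ and $|\theta|\le t$. In the free design, $\sigma$ is arbitrary and $\theta$ is one of the constants $\pm t$.

Given $V$, let $Y\in\{\pm1\}$ and $W$ be independent. Let $W'$ be uniform, and let

$$\mathbb E[Y\mid V]=f_0(V),\qquad \mathbb E[W''\mid V,W'=l]=f_l(V),\quad l=1,2.$$

In arm 1 put $(f_0,f_1,f_2)=(0,\frac12,0)$. In arm 0 put

$$f_1=\tau\sigma(Z')S_1,\qquad f_2=\tfrac14S_2-\omega\theta(X)f_1,\qquad f_0=\tfrac14S_2+(1-\omega)\theta(X)f_1 .$$

Thus $\theta$ affects only the law of $Y$ when $\omega=0$, and only the law of $W$ when $\omega=1$. All means lie in $[-\frac12,\frac12]$. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Two signs with means $f,f'$ in this interval satisfy

$$H^2\le{\rm KL}\le\tfrac43(f-f')^2. \tag{10}$$

The functions $e_0=1$, $e_l=2W''\mathbf 1[W'=l]$ for $l=1,2$, and $e_3=(-1)^{W'}$ form an orthogonal basis of $\mathcal H_{\mathcal W}$. Their conditional means are $1,f_1,f_2,0$, and $\|e_1\|^2=\|e_2\|^2=8$. For $u\in\mathcal H$, write $u(0,x,w)=\sum_lu_l(x)e_l(w)$.

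Let $\|\cdot\|_0$ be the $L^2$ norm under the law of $X$ in arm 0, and let $L_X$ be the corresponding integral operator of $k_X$. Define $\tilde\theta=\mathbb E[\phi(X)(L_X^{-1}\theta)(X)\mid A=0]$. It agrees with $\theta$ on the support of this law, and

$$\langle\tilde\theta,f\rangle_{\mathcal H_{\mathcal X}}=\langle L_X^{-1}\theta,f\rangle_0\qquad(f\in\mathcal H_{\mathcal X}). \tag{11}$$

Define $\tilde 1$ in the same way. Since $f_0=f_2+\theta f_1$ in arm 0, equation (2) is solved by $h=h'+h''$, where

$$h'=\mathbf 1[a=0]\,\tilde1(x)e_2(w),\qquad h''=\mathbf 1[a=0]\,\tilde\theta(x)e_1(w).$$

By orthogonality of $1,S_1,S_2$, arm 0 contributes

$$\tfrac12\big(\|u_0\|_0^2+\tau^2\|u_1-\omega\theta u_2\|_0^2+\tfrac1{16}\|u_2\|_0^2\big)$$

to $\|T_2^{1/2}u\|^2$. Consequently

$$\tau\|u_1\|_0+\|u_2\|_0\lesssim\|T_2^{1/2}u\|. \tag{12}$$

In particular, for every estimator,

$$\mathcal E(\hat h)\gtrsim\tau^2\|\hat h_1-\theta\|_0^2,\qquad \|\hat h-h\|^2\ge\|\hat h_1-\tilde\theta\|_{\mathcal H_{\mathcal X}}^2\ge\|\hat h_1-\theta\|_0^2. \tag{13}$$

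**Lemma 5.** Suppose $\omega\lambda^cJ^{s_1}\le1$ in the tied design, or $\lambda J^{s_1}\le2^{s_1}$ in the free design. There is a $B_0$, depending only on the exponents, such that the model lies in $\mathcal P$ for $B\ge B_0$, has target $h$, and satisfies $\ell_j(T_2)\ge j^{-b_2}/B_0$.

*Proof.* *Stage 1.* The inclusion of the Stage 1 RKHS in $L^2(P_V)$ has polar decomposition $UT_1^{1/2}$, and $L_1=UT_1U^*$. So Lemma 4 bounds the eigenvalues of $T_1$.

We have $\mu=\sum_w\pi_w\phi(w)$, where the $\phi(w)$ are orthonormal and $\pi_{(l,\pm1)}=(1\pm f_l)/4$. Hence the source condition holds with $G_1=\sum_w\phi(w)(U^*L_1^{-c_1/2}\pi_w)^*$. Each $\pi_w$ is a bounded function of $(A,S)$ plus a function of $(A,S,Z')$. The latter is bounded by $\omega\tau t$ in the tied design and by $\tau$ in the free design. By Lemma 4, $\|G_1\|_{\rm HS}^2$ is $\lesssim1+\omega\lambda^cJ^{s_1}$ in the first case and $\lesssim1+\lambda J^{s_1}$ in the second.

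*Eigenvalues of $T_2$.* By Jensen's inequality, $T_2\preceq\mathbb E\,\Phi\Phi^*$. The latter is dominated by a direct sum of eight covariance operators of $k_X$, one for each $(a,w)$, taken under the law of $X$ given $A=a$. So $\ell_j(T_2)\lesssim j^{-b_2}$. The min–max principle, applied to functions $\mathbf 1[a=1]f(x)$, gives the reverse bound.

*Source condition for $h$.* We have $\|L_X^{-1}1\|_0\lesssim1$ and $\|L_X^{-1}\theta\|_0\lesssim t/\nu$. By (11) and (12),

$$|\langle h',u\rangle|\lesssim\|T_2^{1/2}u\|,\qquad |\langle h'',u\rangle|\lesssim\frac{t}{\nu\tau}\|T_2^{1/2}u\|,\qquad \|h''\|\lesssim\frac t{\sqrt\nu}.$$

Thus $h'$ and $h''$ lie in the range of $T_2^{1/2}$, with $\|T_2^{-1/2}h'\|\lesssim1$ and $\|T_2^{-1/2}h''\|\lesssim t/(\nu\tau)$. The first bound gives $\|T_2^{-(c-1)/2}h'\|\lesssim1$. Hölder's inequality in the eigenbasis of $T_2$ gives

$$\|T_2^{-(c-1)/2}h''\|\le\|h''\|^{2-c}\|T_2^{-1/2}h''\|^{c-1}\lesssim\frac t{\sqrt\nu}(\nu\tau^2)^{-(c-1)/2}\lesssim1.\qquad∎$$

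### B.3 Proof of Theorem 3

It suffices to prove the bounds separately for each term of (1).

**Step 1: the first two terms.** Let $(\omega,M,s')$ be $(0,m_2,s_2)$ or $(1,m_1,s)$. Use the tied design, with $J$ the smallest even integer at least $M^{1/(s'+1)}$, and let $\lambda^c=J^{-s'}$. Then $\lambda\le\nu$ because $s'\ge s_2$, and Lemma 5 applies because $s\ge s_1$.

Let $\theta$ take values in $\{0,t\}$ at the even grid points and vanish at the odd ones. By the Varshamov–Gilbert bound, for $J\ge16$ there are at least $2^{J/16}$ such functions, any two of which differ in at least $J/16$ places. Each difference $\theta-\theta'$ therefore satisfies $\|\theta-\theta'\|_0^2\ge t^2/16$.

A difference vanishes at odd points, so its Fourier coefficients at $l$ and $l+J/2$ agree. At least half of its energy therefore lies at frequencies $|l|\ge J/4$. By (9) and (11),

$$\|\tilde\theta-\tilde\theta'\|_{\mathcal H_{\mathcal X}}^2\gtrsim J^{b_2}t^2=\epsilon^2\lambda^{c-1}.$$

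By (10), the KL divergence between any two laws of the data is $\lesssim M\tau^2t^2\le\epsilon^2J$. For a small fixed $\epsilon$ and large $n$, Fano's inequality shows that every test errs with probability at least $\frac14$ under some hypothesis. Apply this to the tests that choose the hypothesis closest to $\hat h_1$ in each of the two norms. By (13), we obtain lower bounds of order $\lambda^c\asymp M^{-s'/(s'+1)}$ for the excess risk and $\lambda^{c-1}$ for the squared RKHS norm.

**Step 2: the product term.** Let $(\omega,I)=(0,I_2)$ if $m_2\le m_1$, and $(\omega,I)=(1,I_1)$ otherwise. Then $|I|=n$. Use the free design with

$$\lambda=(m_1n)^{-1/(c+1+q)},\qquad J=\lceil\lambda^{-q}\rceil .$$

Lemma 5 applies, and $J\le m_1$ because $q\le1$. Let $\mathbb P_\pm$ be the law of the data when $\theta=\pm t$ and the signs $\sigma(z)$ are independent and uniform.

Condition on all observed $V_i$ and $W_i'$, whose law is the same in every model. Call the observations with $A_i=0$ and $Z_i'=z$ *cell* $z$. Under either mixture the cells are conditionally independent, and arm 1 carries no information. Within cell $z$, only two groups of variables have laws that depend on $(\theta,\sigma)$:

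- The observed $W_i''$ with $W_i'=1$ have a product law $P_{\sigma(z)}$.
- The observed $Y_i$ (if $\omega=0$), or the observed $W_i''$ with $W_i'=2$ (if $\omega=1$), have a product law $P'_{\sigma(z)\operatorname{sgn}\theta}$.

Given $(\theta,\sigma)$, these groups are independent of each other and of the remaining variables. Their joint laws under the two mixtures are therefore

$$R_+=\tfrac12(P_+P'_++P_-P'_-),\qquad R_-=\tfrac12(P_+P'_-+P_-P'_+).$$

For mass functions let $\mathsf D(P,P')=\sum(P-P')^2/(P+P')$, so that $H^2\le\mathsf D\le2H^2$. Both the sum and the difference of $R_\pm$ factorize:

$$R_+\pm R_-=\tfrac12(P_+\pm P_-)(P'_+\pm P'_-).$$

Let $N_z$ and $N_z'$ count the indices of $I_1$ and of $I$ in cell $z$. Subadditivity of $H^2$ over products and (10) give

$$H^2(R_+,R_-)\le\tfrac12\,\mathsf D(P_+,P_-)\,\mathsf D(P'_+,P'_-)\lesssim(N_z\tau^2)(N_z'\tau^2t^2).$$

Separating distinct and equal pairs of indices gives $\sum_z\mathbb E[N_zN_z']\le m_1n/J+n\le2m_1n/J$. Summing over cells and averaging over the conditioning,

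$$H^2(\mathbb P_+,\mathbb P_-)\lesssim\frac{m_1n}{J}\tau^4t^2\le\epsilon^2m_1n\lambda^{c+1+q}=\epsilon^2 .$$

For a small fixed $\epsilon$, the total variation distance is at most $\frac12$. Every test of the sign of $\theta$ then errs with probability at least $\frac14$ for some $(\theta,\sigma)$. When the test choosing the closer of $\pm t$ to $\hat h_1$ errs, we have $\|\hat h_1-\theta\|_0\ge t$. By (13), the excess risk is then $\gtrsim\epsilon^2\lambda^c$ and the squared RKHS error is at least $\epsilon^2\lambda^{c-1}$. ∎

### B.4 Proof of Proposition 1, Part 2

In the free design, $X$ is independent of $W$, and $\mathbb Ee_1(W)=\frac14$ while $\mathbb Ee_2(W)=\mathbb Ee_3(W)=0$. Hence $\beta(0)=\theta/4$. Every solution $u$ of (2) has $(u_0,u_1,u_2)=(0,\theta,1)$ almost everywhere, so this value does not depend on the choice of solution.

The two signs of $\theta$ give values of $\beta(0)$ that differ by $t/2=\epsilon\lambda^{(c-1)/2}/2$. Step 2 above therefore proves the bound corresponding to the second term of $\bar\lambda$.

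For the first term, keep the same $\omega$ and take $J=1$, $\sigma\equiv1$ and $\lambda=n^{-1/c}$. Lemma 5 applies. By (10), the two laws of the data have $H^2\lesssim n\tau^2t^2\le\epsilon^2$, and the same testing argument completes the proof. ∎
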